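\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\mbH{{\mathbb H}}
\newcommand\mbK{{\mathbb K}}
\newcommand\mbR{{\mathbb R}}
\newcommand\mcS{{\mathcal S}}
\newcommand\bX{{\bf X}}
\newcommand\bY{{\bf Y}}
\newcommand\hb{\hat\beta}
\newcommand\tb{\tilde\beta}
\newcommand\stb{\beta^{\star}}
\newcommand\ob{\beta^{o}}
\newcommand\hsig{\hat\Sigma_{11}}
\newcommand\hsigg{\hat\Sigma_{21}}
\newcommand\Id{\mathrm{Id}}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator\E{E}
\DeclareMathOperator\tr{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A Short Proof of the Oracle Property for Function-on-Scalar Regression with a Smoothing Elastic Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

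\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the functional oracle property of \textit{AFSSEN}, the adaptive smoothing elastic net of Mirshani and Reimherr. Support recovery, and equivalence with the oracle estimate in both the ambient and the Cameron--Martin norm, follow from one deterministic lemma and one elementary tail bound, under the original rate conditions. The adaptive step needs no irrepresentable condition. The original proof quotes a convergence rate for the preliminary lasso estimate. We prove this rate under either the usual irrepresentable condition or a restricted eigenvalue condition. An example shows that an irrepresentable condition in the spectral norm cannot take their place.
\end{abstract}

\section{Introduction}

Many studies record a curve on each subject together with a very large number of scalar covariates. In \textit{function-on-scalar regression} one tries to find the few covariates that matter and to estimate their coefficient functions. A method has the \textit{strong oracle property} if it selects the right covariates with probability tending to one and differs by $o_P(N^{-1/2})$ from the estimate one would use if they were known, where $N$ is the sample size.

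For outcomes in a Hilbert space $\mbH$, \citet{barber} introduced the \textit{Function-on-Scalar LASSO}, FSL, and found its rate of convergence under a restricted eigenvalue condition. \citet{fan} obtained an oracle property by adding the adaptive weights of \citet{zou}. \citet{parodi} produced smooth estimates by penalizing the norm of a smaller space $\mbK$. \citet{mr} assigned selection and smoothing to separate penalties in their \textit{Adaptive Function-on-Scalar Smoothing Elastic Net}, AFSSEN. Their Theorem 1, the strong oracle property in both $\mbH$ and $\mbK$, is the subject of this paper. Later selection results \citep{boschi,guo,fathi} concern functional predictors, and we know of no other proof of that theorem.

The original proof bounds six failure events with the help of eight lemmas. It uses subdifferential calculus in $\mbK$, comparisons between Schatten norms of covariance operators, the tail inequality of \citet{hsu}, a Taylor expansion of the weights, and a quoted rate for FSL. None of these is needed here. We take an arbitrary minimizer and count whatever it fits on the null predictors as part of the noise. The residual operator of ridge regression is nonnegative, so this extra noise enters with a favorable sign and can be discarded. The two penalties then appear only through a single bias vector, and one bound on that vector excludes both false positives and false negatives. The correlations between true and null predictors play no role in this step. With smoothing switched off, the same lemma also yields the rate for FSL under the irrepresentable condition.

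The sign argument comes from the scalar lasso \citep[Section 6]{vdgb}. That well separated weights can replace the irrepresentable condition is also known there \citep[Lemmas 6.2 and 6.3]{vdgbz}; see \citet{wei} for finite groups. Our contribution is to carry these ideas through an unbounded smoothing penalty in infinite dimensions with no loss in the rates. The ridge operators we use, and the two norm estimates that finish parts 2 and 3, already appear in \citet{mr}.

Section \ref{s:back} describes the model and the estimates, and Section \ref{s:theory} states the theorem. Section \ref{s:scope} discusses two problems with the original assumptions, and Section \ref{s:conc} concludes. The proofs are in the supplementary material.

\section{Background and Methodology}\label{s:back}

Let $\mbH$ be a real separable Hilbert space. Norms and inner products without a subscript are those of $\mbH$ or of a product $\mbH^p$. Let $K$ be a positive definite, self-adjoint, trace class operator on $\mbH$, with orthonormal eigenbasis $\{v_k\}$ and eigenvalues $\theta_1\ge\theta_2\ge\dots>0$. Its \textit{Cameron--Martin space} $\mbK$ consists of those $h\in\mbH$ for which
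\[
\norm{h}_{\mbK}^2=\sum_k\theta_k^{-1}\langle h,v_k\rangle^2<\infty .
\]
Let $L$ be a continuous linear operator with $Lv_k=\eta_kv_k$ and $0\le\eta_k\le\bar\eta$. Given a covariance operator $C$, so that $\tr C<\infty$, a random element $\epsilon$ is \textit{$C$-subgaussian} if $\E\exp\langle h,\epsilon\rangle\le\exp(\langle h,Ch\rangle/2)$ for every $h\in\mbH$. The operators $K$, $L$ and $C$ are fixed. The dimensions, design, coefficients and tuning parameters may depend on $N$.

\begin{assumption}\label{a:model}
The outcomes are $\bY=\bX\stb+\epsilon\in\mbH^N$, where $\epsilon_1,\dots,\epsilon_N$ are i.i.d.\ and $C$-subgaussian. The matrix $\bX\in\mbR^{N\times I}$ is deterministic, with columns standardized to squared length $N$. The coefficient $\stb_i\in\mbK$ is nonzero exactly when $i\in\mcS=\{1,\dots,I_0\}$, and $\bX=(\bX_1,\bX_2)$ is the corresponding partition.
\end{assumption}

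Given a preliminary estimate $\tb$, put $\tilde w_i=\norm{\tb_i}^{-1}$. For $\lambda_K\ge0$ and $\lambda_H>0$, an AFSSEN estimate $\hb$ is a minimizer over $\mbH^I$ of
\begin{equation}\label{e:target}
\frac1{2N}\norm{\bY-\bX\beta}^2+\frac{\lambda_K}{2}\sum_{i=1}^I\norm{L\beta_i}_{\mbK}^2+\lambda_H\sum_{i=1}^I\tilde w_i\norm{\beta_i}.
\end{equation}
Here $\norm{h}_{\mbK}=\infty$ outside $\mbK$ and $\infty\cdot0=0$, so an infinite weight removes its predictor. Minimizers exist because \eqref{e:target} is convex, lower semicontinuous, coercive and finite at zero. Truncating the expansions in $\{v_k\}$ shows that a minimizer over $\mbK^I$ is also one over $\mbH^I$, so our results cover both conventions.

An FSL estimate minimizes \eqref{e:target} with $\lambda_K=0$ and every $\lambda_H\tilde w_i$ replaced by one number $\lambda_F>0$. The \textit{oracle estimate} $\ob$ minimizes the first two terms of \eqref{e:target} among vectors that vanish outside $\mcS$.

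\section{Theoretical Properties}\label{s:theory}

We keep the assumptions of \citet{mr} and their numbering. Write $x\ll y$ for $x/y\to0$, and set
\begin{gather*}
\rho=\sqrt{\log(I)/N},\qquad b_N=\min_{i\in\mcS}\norm{\stb_i},\qquad d_N=\max_{i\in\mcS}\norm{\stb_i}_{\mbK},\\
\hsig=N^{-1}\bX_1^\top\bX_1,\qquad \hsigg=N^{-1}\bX_2^\top\bX_1 .
\end{gather*}
We take $I\to\infty$. For any other sequence $I\ge2$, read $\log I$ as $\log\max(I,J_N)$, where $J_N\to\infty$ so slowly that the strict rate conditions below remain true. The proofs are unchanged, since they use $I$ only as an upper bound on the number of predictors.

\begin{assumption}\label{a:main}
For constants $\tau\ge1$ and $\phi<1$:
\begin{enumerate}
\item \textbf{Minimum Signal.} $I_0\rho\ll b_N$.
\item \textbf{Sparsity Tuning Parameter.} $\sqrt{I_0}\,\rho^2\ll\lambda_H\ll b_N^2/\sqrt{I_0}$.
\item \textbf{Design Matrix.} The eigenvalues of $\hsig$ lie in $[\tau^{-1},\tau]$.
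\item \textbf{Irrepresentable Condition.} $\norm{\hsigg\hsig^{-1}}_{op}\le\phi$.
\item \textbf{Maximum Signal.} $d_N\sqrt{I_0\lambda_K}\ll b_N$.
\item \textbf{Smoothing Tuning Parameter.} $I_0\rho\,d_N\sqrt{\lambda_K}\ll\lambda_H$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:H}
$\lambda_H\ll b_N/\sqrt{NI_0}$.
\end{assumption}

\begin{assumption}\label{a:K}
$\lambda_H/\lambda_K\ll b_N/\sqrt{NI_0}$, and $\eta_k^2\ge M\sqrt{\theta_k}$ for all $k$ and a constant $M>0$.
\end{assumption}

The original statement takes $\tb$ to be the FSL estimate, but specifies neither $\lambda_F$ nor the vector norm that induces $\norm{\cdot}_{op}$. Its proof uses a single property of FSL, namely
\begin{equation}\label{e:pilot}
\max_{1\le i\le I}\norm{\tb_i-\stb_i}=O_P(\sqrt{I_0}\,\rho).
\end{equation}
This is Lemma 10 there, stated for $i\in\mcS$ and applied to all $i$. It is quoted from \citet{barber}, whose results assume a \textit{restricted eigenvalue condition}. We need that condition only at the set $\mcS$: with $\norm{\delta}_1=\sum_i\norm{\delta_i}$ and a constant $\alpha>0$,
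\begin{equation}\label{e:RE}
N^{-1}\norm{\bX\delta}^2\ge\alpha\norm{\delta}^2\quad\text{for all }\delta\in\mbH^I\text{ with }\norm{\delta_{\mcS^c}}_1\le3\norm{\delta_{\mcS}}_1 .
\end{equation}
The following statement makes these choices explicit.

\begin{theorem}\label{t:main}
Let Assumption \ref{a:model} and conditions 1, 2, 3, 5 and 6 of Assumption \ref{a:main} hold. Suppose that one of the following is true, where $D$ is any sufficiently large constant:
\begin{itemize}
\item[(i)] $\tb$ is any estimate that satisfies \eqref{e:pilot};
\item[(ii)] $\tb$ is an FSL estimate with $\lambda_F=D\rho$, and condition 4 holds for the operator norm induced by the maximum norm, that is, the largest absolute row sum;
\item[(iii)] $\tb$ is an FSL estimate with $\lambda_F=D\rho$, and \eqref{e:RE} holds.
\end{itemize}
Then every AFSSEN estimate $\hb$ satisfies
\begin{enumerate}
\item $P(\{i:\hb_i\ne0\}=\mcS)\to1$;
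\item $\norm{\hb-\ob}_{\mbH}=o_P(N^{-1/2})$ under the additional Assumption \ref{a:H};
\item $\norm{\hb-\ob}_{\mbK}=o_P(N^{-1/2})$ under the additional Assumption \ref{a:K}.
\end{enumerate}
In case (ii), condition 6 and the lower bound in condition 2 may be omitted.
\end{theorem}

Case (i) is the original theorem with the premise its proof relies on, and with condition 4 removed. Cases (ii) and (iii) prove that premise. Case (ii) is the original statement with the irrepresentable condition in its usual norm \citep{zhao}, and case (iii) is the setting of the quoted FSL rate. The upper eigenvalue bound in condition 3 is never used.

\section{Scope of the Assumptions}\label{s:scope}

Nothing in this section is needed for the proof of Theorem \ref{t:main}.

\subsection{The Irrepresentable Condition}

The calculations of \citet{mr} treat $\norm{\cdot}_{op}$ as the spectral norm. With that reading, \eqref{e:pilot} has to be counted as a hypothesis. It does not follow from Assumptions \ref{a:model} and \ref{a:main}, and without it the statement is false.

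\begin{example}\label{x:spectral}
Let $\mbH=\mbR$ and $K=L=1$, with standard normal errors. Choose unit vectors $a_1,a_2\in\mbR^N$ with $a_1^\top a_2=1/2$, and put
\[
a_3=(a_1+a_2)/\sqrt3,\quad \bX=\sqrt N(a_1,a_2,a_3),\quad \stb=(1,1,0),\quad \lambda_H=N^{-3/4},\quad\lambda_K=N^{-1}.
\]
Assumptions \ref{a:model}--\ref{a:H} hold with the spectral norm. Yet, however $\lambda_F>0$ is chosen, AFSSEN with FSL weights selects $\mcS$ with probability tending to zero.
\end{example}

\subsection{The Cameron--Martin Norm}

Conditions 5 and 6 cannot hold together with Assumption \ref{a:K}. Multiplying the three rate conditions gives $I_0^2\sqrt{\log I}\ll b_N^2/d_N^2$, whereas $b_N^2\le\theta_1d_N^2$. So part 3 is vacuous under the full original list of assumptions. Our proof makes no use of this, and the last sentence of Theorem \ref{t:main} gives a version that is not vacuous. For instance, in case (ii), all three conclusions hold when $I_0$ and the nonzero coefficients are fixed, $\log I\ll N$, $L$ is the identity, $\lambda_K=N^{-1/4}$ and $\lambda_H=N^{-1}$.

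\section{Conclusion}\label{s:conc}

The oracle property of AFSSEN comes down to comparing one error level, made up of the noise and the bias of the two penalties, with two thresholds. The error must lie below the weakest signal and below the smallest penalty on a null predictor. The rate conditions in Assumption \ref{a:main} express exactly these two comparisons. Correlations between true and null predictors matter only for the preliminary estimate.

\section*{Supplementary Material}

We work in the basis $\{v_k\}$, where the quadratic part of \eqref{e:target} is a sum of ordinary ridge regressions. Below, $|\cdot|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\begin{definition}
For $h\in\mbH^p$ let $h^{(k)}=(\langle h_i,v_k\rangle)_{i\le p}\in\mbR^p$, so that $\norm h^2=\sum_k|h^{(k)}|^2$. A bounded sequence of matrices $T_k$ defines an operator $T$ by $(Th)^{(k)}=T_kh^{(k)}$. A single matrix acts as the constant sequence.
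\end{definition}

Let $A=(A_1,A_2)=N^{-1/2}(\bX_1,\bX_2)$, with unit columns $a_i$, and let $e=N^{-1/2}\epsilon$. With $\mu_k=\lambda_K\eta_k^2/\theta_k$ and $\lambda_i=\lambda_H\tilde w_i$, the target function is
\begin{equation}\label{e:F}
\frac12\norm{e-A(\beta-\stb)}^2+\frac12\sum_k\mu_k|\beta^{(k)}|^2+\sum_i\lambda_i\norm{\beta_i}.
\end{equation}
Both lemmas below hold for any deterministic $\mu_k\ge0$ and any $\lambda_i\in(0,\infty]$, so they also apply to FSL. Put
\[
G_k=(\hsig+\mu_k\Id)^{-1},\qquad R_k=\Id-A_1G_kA_1^\top .
\]
Since $A_1^\top A_1\preceq G_k^{-1}$, we have $|A_1G_k^{1/2}|\le1$, and therefore
\begin{equation}\label{e:ridge}
0\preceq R_k\preceq\Id,\qquad |A_1G_k|^2\le|G_k|\le\min(\tau,\mu_k^{-1}).
\end{equation}
The noise will enter through the vector $\xi\in\mbH^I$ with blocks $\xi_{\mcS}=GA_1^\top e$ and $\xi_{\mcS^c}=A_2^\top Re$.

\begin{lemma}\label{l:det}
Let $\hb$ minimize \eqref{e:F}, with $\lambda_i<\infty$ for $i\in\mcS$. There is $g\in\mbH^{I_0}$, with $\norm{g_i}\le\lambda_i$, that has the following property. Define the bias $m\in\mbH^{I_0}$ by $m^{(k)}=G_k\big(g^{(k)}+\mu_k(\stb_{\mcS})^{(k)}\big)$. If
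\begin{equation}\label{e:test}
\norm{\xi_j+a_j^\top A_1m}<\lambda_j\qquad\text{for all }j\notin\mcS,
\end{equation}
then
\[
\hb_{\mcS^c}=0,\qquad \hb_{\mcS}-\stb_{\mcS}=\xi_{\mcS}-m,\qquad \hb_{\mcS}-\ob_{\mcS}=-Gg .
\]
\end{lemma}

\begin{proof}
Let $r=e-A(\hb-\stb)$ be the residual. Put $z_i=\lambda_i\hb_i/\norm{\hb_i}$ if $\hb_i\ne0$, and $z_i=a_i^\top r$ otherwise. Then
\begin{equation}\label{e:kkt}
z^{(k)}=A^\top r^{(k)}-\mu_k\hb^{(k)},\qquad\norm{z_i}\le\lambda_i .
\end{equation}
If $\hb_i\ne0$, this follows by differentiating \eqref{e:F} in $\beta_i$ along $v_k$. If $\hb_i=0$, replace it by $th$, where $h$ is a finite combination of the $v_k$, and let $t\downarrow0$. This gives $\langle z_i,h\rangle\le\lambda_i\norm h$ on a dense set.

Let $g=z_{\mcS}$, and let $f=A_2\hb_{\mcS^c}$ be the fit on the null predictors. Substituting $r=e-f-A_1(\hb_{\mcS}-\stb_{\mcS})$ into the rows of \eqref{e:kkt} in $\mcS$ and solving, we get
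\begin{equation}\label{e:solve}
\hb_{\mcS}-\stb_{\mcS}=GA_1^\top(e-f)-m,\qquad r=R(e-f)+A_1m .
\end{equation}
Now pair the other rows of \eqref{e:kkt} with $\hb_{\mcS^c}$. Using first $\mu_k\ge0$ and then $\langle Rf,f\rangle\ge0$,
\[
\sum_{j\notin\mcS}\lambda_j\norm{\hb_j}\le\langle r,f\rangle\le\langle Re+A_1m,f\rangle=\sum_{j\notin\mcS}\langle\xi_j+a_j^\top A_1m,\hb_j\rangle .
\]
Under \eqref{e:test} this forces $\hb_{\mcS^c}=0$. Hence $f=0$, and \eqref{e:solve} gives the second claim. The normal equations for $\ob_{\mcS}$ give \eqref{e:solve} with $f=0$ and $g=0$, and subtracting proves the third.
\end{proof}

The next proof uses a standard Gaussian linearization. For sharper bounds, which we do not need, see \citet{hsu} and \citet{moll}.

\begin{lemma}\label{l:noise}
Let $D_0=\sqrt{8\tau\tr C}$. Then $P(\max_i\norm{\xi_i}>D_0\rho)\le\sqrt2/I$. The same bound holds with $a_i^\top e$ in place of $\xi_i$.
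\end{lemma}

\begin{proof}
Let $\sigma_k^2=\langle v_k,Cv_k\rangle$. We may assume $\tr C=\sum_k\sigma_k^2>0$, as otherwise $e=0$. Let $\zeta$ be $\xi_i$ or $a_i^\top e$. By \eqref{e:ridge}, $\langle\zeta,v_k\rangle=c_k^\top e^{(k)}$ for a deterministic vector with $|c_k|^2\le\tau$. The errors are independent, so we can write $\langle\zeta,v_k\rangle=\sigma_k\sqrt{\tau/N}\,Z_k$ with $\E\exp(tZ_k)\le\exp(t^2/2)$ for all $t$. For an independent standard normal $W$,
\[
\E\exp(Z_k^2/4)=\E\exp(WZ_k/\sqrt2)\le\E\exp(W^2/4)=\sqrt2 .
\]
Jensen's inequality with weights $\sigma_k^2/\tr C$ gives $\E\exp\{N\norm\zeta^2/(4\tau\tr C)\}\le\sqrt2$. By Markov's inequality, $P(\norm\zeta>D_0\rho)\le\sqrt2/I^2$. Summing over $i$ finishes the proof.
\end{proof}

\section*{Proof of Theorem \ref{t:main}}

We prove the three parts in case (i), and then show that the other two cases imply \eqref{e:pilot}.

\medskip\noindent\textbf{Part 1.}
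Put $\kappa=2\lambda_H\sqrt{I_0}/b_N$ and $\Delta=\rho+\kappa+d_N\sqrt{I_0\lambda_K}$. Then
\begin{equation}\label{e:rates}
\Delta\ll b_N,\qquad \sqrt{I_0}\,\rho\,\Delta\ll\lambda_H .
\end{equation}
Taking the three terms of $\Delta$ in order, the first relation follows from conditions 1, 2 and 5, and the second from conditions 2, 1 and 6.

Let $T=\max_i\norm{\tb_i-\stb_i}$. By \eqref{e:pilot}, condition 1 and Lemma \ref{l:noise}, with probability tending to one we have $T\le b_N/2$ and $\max_i\norm{\xi_i}\le D_0\rho$. On this event $\lambda_i\le2\lambda_H/b_N$ for $i\in\mcS$, so $\norm g\le\kappa$ in Lemma \ref{l:det}. By \eqref{e:ridge},
\[
\norm{A_1m}\le\sqrt\tau\,\norm g+\Big(\sum_k\mu_k|(\stb_{\mcS})^{(k)}|^2\Big)^{1/2}\le\sqrt\tau\,\kappa+\bar\eta\,d_N\sqrt{I_0\lambda_K}.
\]
Also $\norm m\le\sqrt\tau\norm{A_1m}$ and $\norm{a_j^\top A_1m}\le\norm{A_1m}$. Hence, for a constant $D_1$,
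\[
\max_{j\notin\mcS}\norm{\xi_j+a_j^\top A_1m}\le D_1\Delta,\qquad\max_{i\in\mcS}\norm{\xi_i-m_i}\le D_1\Delta .
\]
By \eqref{e:pilot} and \eqref{e:rates}, with probability tending to one we also have $D_1\Delta<\min(\lambda_H/T,\,b_N)$. Since $\lambda_j\ge\lambda_H/T$ for $j\notin\mcS$, \eqref{e:test} then holds. Lemma \ref{l:det} gives $\hb_{\mcS^c}=0$ and $\norm{\hb_i-\stb_i}<b_N$ for $i\in\mcS$, so the support of $\hb$ is $\mcS$.

\medskip\noindent\textbf{Parts 2 and 3.}
On the same event, $\hb-\ob=(-Gg,0)$. By \eqref{e:ridge}, $|G_k|\le\tau$, and under Assumption \ref{a:K} also $|G_k|\le\mu_k^{-1}\le\sqrt{\theta_k}/(M\lambda_K)$. These bounds give, respectively,
\[
\norm{\hb-\ob}_{\mbH}\le\tau\kappa,\qquad\norm{\hb-\ob}_{\mbK}\le\frac{\kappa}{M\lambda_K}.
\]
The first is $o(N^{-1/2})$ under Assumption \ref{a:H}, and the second under Assumption \ref{a:K}.

\medskip\noindent\textbf{Case (ii).}
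Take $D>D_0/(1-\phi)$ and apply both lemmas to FSL, for which $\mu_k=0$, $\lambda_i=\lambda_F$ and $m=\hsig^{-1}g$. Since $A_2^\top A_1m=\hsigg\hsig^{-1}g$, with probability tending to one the left side of \eqref{e:test} is at most $D_0\rho+\phi\lambda_F<\lambda_F$. Then
\[
\tb_{\mcS^c}=0,\qquad T\le D_0\rho+\norm m\le D_0\rho+\tau\sqrt{I_0}\,\lambda_F,
\]
which proves \eqref{e:pilot}. Moreover, the adaptive step now has $\lambda_j=\infty$ for $j\notin\mcS$, so \eqref{e:test} is automatic and the second relation in \eqref{e:rates} is not needed. That relation was the only use of condition 6 and of the lower bound in condition 2.

\medskip\noindent\textbf{Case (iii).}
This is the usual basic inequality argument \citep{bickel,barber}. Take $D>2D_0$ and put $\delta=\tb-\stb$. By Lemma \ref{l:noise}, $\max_i\norm{a_i^\top e}\le\lambda_F/2$ with probability tending to one. Comparing the FSL target function at $\tb$ and at $\stb$ then gives
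\[
\norm{A\delta}^2\le2\langle A^\top e,\delta\rangle+2\lambda_F(\norm{\delta_{\mcS}}_1-\norm{\delta_{\mcS^c}}_1)\le\lambda_F(3\norm{\delta_{\mcS}}_1-\norm{\delta_{\mcS^c}}_1).
\]
So \eqref{e:RE} applies to $\delta$ and yields $\alpha\norm\delta^2\le3\lambda_F\sqrt{I_0}\norm\delta$, which proves \eqref{e:pilot}. \qed

\section*{Verification of Example \ref{x:spectral}}

The eigenvalues of $\hsig$ are $1/2$ and $3/2$, and $\hsigg\hsig^{-1}=(1,1)/\sqrt3$ has spectral norm $\sqrt{2/3}<1$. The rate conditions hold because $b_N=d_N=1$ and $I_0=2$.

Suppose that $\tb_1$ and $\tb_2$ are both nonzero, with signs $s=(s_1,s_2)$. By \eqref{e:kkt}, the FSL residual $r$ satisfies $A_1^\top r=\lambda_Fs$ and $|a_3^\top r|\le\lambda_F$. As $a_3^\top r=\lambda_F(s_1+s_2)/\sqrt3$, the signs must be opposite. Thus $a_3^\top r=0$, and so $\tb_3=0$. The least squares estimate on the first two predictors is then
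\[
(1,1)^\top+\hsig^{-1}A_1^\top e=\tb_{\mcS}+\lambda_F\hsig^{-1}s=\tb_{\mcS}+2\lambda_Fs .
\]
The right side has a negative entry, while the left side converges in probability to $(1,1)^\top$. Hence, with probability tending to one, $\tb_1\tb_2=0$, and AFSSEN discards a true predictor. Appending null columns orthogonal to $a_1$ and $a_2$, so that $I\to\infty$ with $I\le N$, does not affect the argument. \qed

\end{document}
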